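# Necessary and Sufficient Safeguards for the Multivariate Spectral Gradient Algorithm in Nonsmooth Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multivariate spectral gradient algorithm minimizes the Moreau-Yosida regularization of a convex function, using coordinatewise secant quotients confined to a fixed interval. We replace this interval by $(\ell_k,u_k)$, with $\ell_k>0$ nonincreasing and $u_k\le\infty$ nondecreasing, and use the nonmonotone line search with averaging weight less than one. If the objective is bounded below and $\ell_k$ is constant, the gradients tend to zero without any upper bound on the quotients. In general, the iterates approach the solution set of every convex problem with a nonempty bounded solution set if and only if $\sum_k(\ell_k^{3/2}+\ell_k/u_k)=\infty$. The convergence results allow inexact proximal points, with an accuracy tied to $\ell_k$ and to the directional slope, and with a cap on the scalar fallback quotient. Necessity is proved in dimension five with exact proximal points.

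## 1. Introduction

We study the problem

$$\min_{x\in\mathbb R^n} f(x),\tag{1}$$

in which $f:\mathbb R^n\to\mathbb R$ is convex but need not be differentiable. For $\lambda>0$, its Moreau-Yosida regularization is

$$F(x)=\min_{z\in\mathbb R^n}\Big\{f(z)+\frac1{2\lambda}\|z-x\|^2\Big\},\tag{2}$$

and $p(x)$ denotes the minimizer in (2).

**Proposition 1** (see [1, Chapter XV] and [2, Theorem 2.1.5]). *The function $F$ is convex and differentiable, with the same infimum and the same minimizers as $f$. Its gradient $g(x)=(x-p(x))/\lambda$ is Lipschitz with constant $1/\lambda$, and for all $x,y$,*

$$\frac\lambda2\|g(y)-g(x)\|^2\le F(y)-F(x)-g(x)^T(y-x).\tag{3}$$

Usually one can only compute a point $p^a=p^a(x,\varepsilon)$ with

$$f(p^a)+\frac1{2\lambda}\|p^a-x\|^2\le F(x)+\varepsilon .\tag{4}$$

The corresponding approximate value and gradient are

$$F^a(x,\varepsilon)=f(p^a)+\frac1{2\lambda}\|p^a-x\|^2,\qquad g^a(x,\varepsilon)=\frac{x-p^a}{\lambda}.\tag{5}$$

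**Proposition 2** (see [3]). *If (4) holds, then*

$$F(x)\le F^a(x,\varepsilon)\le F(x)+\varepsilon,\qquad \|g^a(x,\varepsilon)-g(x)\|\le\sqrt{2\varepsilon/\lambda}.\tag{6}$$

The multivariate spectral gradient method of Han, Yu, and Guan [4] replaces the scalar quotient of Barzilai and Borwein [5] by one quotient for each coordinate. Hu [6] applied it to (1), using (5) and the nonmonotone line search of Zhang and Hager [7], and rejecting all quotients outside a fixed interval $(\epsilon,1/\epsilon)$. Theorem 8 of [6] asserts that $g(x_k)\to0$ and that accumulation points are optimal. It assumes that $F$ is bounded below and that the errors satisfy $\varepsilon_k=o(\|x_{k+1}-x_k\|^2)$. Related spectral methods for (1) appear in [8, 9].

More is known for general descent methods: convergence of the iterates under slowly varying metrics [10], complexity bounds [11, 12], and convergence of nonmonotone iterates under the Kurdyka-Łojasiewicz property [13]. Like [6], these works rely on bounds for the metrics or on an a priori estimate of the gradient by the steps. When the eigenvalues of the metric lie in varying intervals $[\ell_k,u_k]$, Zoutendijk's argument [14, Section 3.2] and the Kantorovich inequality lead to the sufficient condition $\sum_k\ell_k/u_k=\infty$. This condition gives nothing if the upper safeguard is removed.

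In this paper we determine which monotone safeguards $(\ell_k,u_k)$ the algorithm needs when the averaging weight of the line search satisfies $\rho<1$. The condition is

$$\sum_{k=0}^\infty\omega_k=\infty,\qquad \omega_k:=\ell_k^{3/2}+\frac{\ell_k}{u_k}.\tag{7}$$

For Algorithm 3 below we prove the following.

- If $f$ is bounded below and $\ell_k$ is constant, then $g(x_k)\to0$ and all accumulation points are optimal, even for $u_k=\infty$. The error hypothesis of [6] is not needed (Theorem 7).
- If (7) holds and the solution set is nonempty and bounded, the iterates approach that set (Theorem 7).
- If (7) fails, the iterates can converge to a nonoptimal point of a convex function on $\mathbb R^5$ with a unique minimizer (Theorem 10).

For example, with no upper safeguard, $\ell_k=(k+1)^{-p}$ guarantees convergence on problems with nonempty bounded solution sets exactly when $p\le2/3$. We know of no earlier result of this kind for the method.

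The term $\ell_k^{3/2}$ comes from a self-correcting property of the coordinatewise quotients. The closest precedent is the analysis of the BFGS method by Powell [15] and by Byrd and Nocedal [16], and we borrow the use of the function $t-\log t$ from [16]. In the counterexample we first prescribe the iterates and then interpolate an objective, a strategy used for other methods in [17, 18].

Section 2 states the algorithm. Section 3 proves convergence, Section 4 proves that (7) is necessary, and Section 5 concludes.

## 2. Algorithm

Superscripts denote coordinates. We write $F_k=F^a(x_k,\varepsilon_k)$ and $g_k=g^a(x_k,\varepsilon_k)$ for the computed values, and keep $F(x_k)$ and $g(x_k)$ for the exact ones.

**Algorithm 3.** Choose $x_0\in\mathbb R^n$, $\sigma\in(0,1)$, $\rho\in[0,1)$, $\gamma\ge0$, positive numbers $\beta,\lambda,\delta,\bar b,\varepsilon_0$, and a positive sequence $\tau_k\to0$. Choose a nonincreasing sequence $\ell_k\in(0,1]$ and a nondecreasing sequence $u_k\in[1,\infty]$.

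*Step 1.* Compute $F_0$ and $g_0$. Put $J_0=F_0$, $E_0=1$, $\lambda_0^i=1$ for all $i$, and $k=0$.

*Step 2.* If $g_k=0$, stop. Otherwise put $d_k^i=-g_k^i/\lambda_k^i$ for all $i$.

*Step 3.* Choose

$$0<\varepsilon_{k+1}\le\tau_k\ell_{k+1}^2\min\{1,|g_k^Td_k|\}.\tag{8}$$

Let $\alpha_k$ be the first of $\beta,\beta/2,\beta/4,\dots$ for which

$$F^a(x_k+\alpha_kd_k,\varepsilon_{k+1})\le J_k+\sigma\alpha_kg_k^Td_k.\tag{9}$$

*Step 4.* Put $s_k=\alpha_kd_k$ and $x_{k+1}=x_k+s_k$. Take $F_{k+1}$ and $g_{k+1}$ from the accepted trial.

*Step 5.* Put

$$E_{k+1}=\rho E_k+1,\qquad J_{k+1}=\frac{\rho E_kJ_k+F_{k+1}}{E_{k+1}}.\tag{10}$$

*Step 6.* Put $y_k=g_{k+1}-g_k+\gamma s_k$, $b_k=s_k^Ty_k/s_k^Ts_k$, and $q_k^i=y_k^i/s_k^i$, with $q_k^i=0$ if $s_k^i=0$. Define

$$\lambda_{k+1}^i=\begin{cases}q_k^i&\text{if }\ell_{k+1}<q_k^i<u_{k+1},\\ b_k&\text{if }q_k^i\le0\text{ and }\ell_{k+1}<b_k<\bar b,\\ \delta&\text{otherwise.}\end{cases}\tag{11}$$

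Increase $k$ by one and return to Step 2.

*Remarks.* (i) The choice $\ell_k=\epsilon$, $u_k=\bar b=1/\epsilon$ gives Algorithm 5 of [6] with $\rho<1$. The accuracy rule used there is $\varepsilon_{k+1}\le\tau_k\min\{1,\|g_k\|^2\}$. It implies (8) once $\tau_k$ is multiplied by $\epsilon^{-2}\max\{1/\epsilon,\delta\}$.

(ii) The cap $\bar b$ applies only to the scalar fallback $b_k$. With exact proximal points we have $b_k\le\gamma+1/\lambda$, so a larger cap is never active. In that case, taking $\ell_k=\epsilon$ and $u_k=\infty$ simply deletes the upper test from the algorithm of [6].

(iii) For $u_k=\infty$, convergence has to come from the secant formula. Indeed, the coefficients $\lambda_k^i=2^k$ respect the lower bound, but for $f(x)=\|x\|$ and exact gradients they move the iterates by at most $2\beta$ in total.

## 3. Global Convergence

We consider infinite runs of Algorithm 3. (If the algorithm stops at $x_k$, then $\|g(x_k)\|\le\sqrt{2\varepsilon_k/\lambda}$ by (6).)

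**Assumption A.** The function $f$ is bounded below.

Put

$$P_k=-g_k^Ts_k=\alpha_k\sum_i\frac{(g_k^i)^2}{\lambda_k^i},\qquad D_k=J_k-F_k .$$

From (9) and (10),

$$J_k-F_{k+1}\ge\sigma P_k,\qquad J_k-J_{k+1}=\frac{J_k-F_{k+1}}{E_{k+1}},\qquad D_{k+1}=\frac{\rho E_k}{E_{k+1}}(J_k-F_{k+1}).\tag{12}$$

Hence $J_k$ is nonincreasing and $D_k\ge0$. Also $1\le E_k\le E_{k+1}\le\min\{2E_k,1/(1-\rho)\}$. With $\delta_1=\min\{1,\delta\}$ we have $\lambda_k^i\ge\delta_1\ell_k$, so

$$\|d_k\|^2\le\frac{|g_k^Td_k|}{\delta_1\ell_k}.\tag{13}$$

The first lemma bounds the stepsize from below. It also shows that every line search terminates if all $\tau_k$ are chosen below an explicit constant.

**Lemma 4.** *Let $c_0=\frac12\min\{\beta,(1-\sigma)\lambda\delta_1\}$. If $\tau_k\le(1-\sigma)c_0/2$, then the line search at iteration $k$ terminates, and $\alpha_k\ge c_0\ell_k$.*

*Proof.* Use $p^a(x_k,\varepsilon_k)$ as a candidate in (2) at the point $x_k+\alpha d_k$, and expand the square. By (5) and (6),

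$$F^a(x_k+\alpha d_k,\varepsilon_{k+1})\le F_k+\alpha g_k^Td_k+\frac{\alpha^2}{2\lambda}\|d_k\|^2+\varepsilon_{k+1}.\tag{14}$$

By (8), (13), and $F_k\le J_k$, a trial value $\alpha$ is therefore accepted if

$$\frac{\alpha^2}{2\lambda\delta_1\ell_k}+\tau_k\ell_k\le(1-\sigma)\alpha .$$

For $\alpha\in[c_0\ell_k,2c_0\ell_k]$, each term on the left is at most $(1-\sigma)\alpha/2$. This interval contains a trial value, because $2c_0\ell_k\le\beta$. $\square$

**Lemma 5.** *Under Assumption A, $\sum_k(P_k+D_k)<\infty$, and there is a constant $C$ such that*

$$\|g_{k+1}-g_k\|^2\le C\big(P_k+D_k+(\tau_{k-1}+\tau_k)\ell_k\big)\qquad(k\ge1).\tag{15}$$

*In particular, $g_{k+1}-g_k\to0$.*

*Proof.* Since $J_k\ge F_k\ge\inf f$ and $E_k$ is bounded, summability follows from (12). By (6) and $F_{k+1}\le J_k$, we have $F(x_{k+1})-F(x_k)\le D_k+\varepsilon_k$. Thus (3) and (6) give

$$\frac\lambda2\|g(x_{k+1})-g(x_k)\|^2\le D_k+\varepsilon_k+P_k+\sqrt{2\varepsilon_k/\lambda}\,\|s_k\| .$$

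By (13), $\|s_k\|^2\le\beta P_k/(\delta_1\ell_k)$, so the last term is at most $P_k+C\varepsilon_k/\ell_k$. Now (15) follows from (6) and $\varepsilon_k\le\tau_{k-1}\ell_k^2$. $\square$

The next lemma is the main step. While $|g_k^i|$ stays away from zero, the coefficient $\lambda_k^i$ can remain large only if $|g_k^i|$ keeps decreasing. Every increase of $|g_k^i|$ brings the coefficient back to a moderate size.

**Lemma 6.** *Under Assumption A, for every coordinate $i$ and every $\eta>0$,*

$$\sum_{k:\ |g_k^i|\ge\eta}\omega_k<\infty .$$

*Proof.* Write $z_k=|g_k^i|$. By Lemmas 4 and 5, there is $N$ such that $\alpha_k\ge c_0\ell_k$ and $\|g_{k+1}-g_k\|<\eta$ for all $k\ge N$. Put $\Gamma=\max\{1,\delta,\bar b,2\gamma,\lambda_N^i\}$. Then

$$P_k\ge\frac{c_0\eta^2\ell_k}{\lambda_k^i}\qquad\text{if }k\ge N\text{ and }z_k\ge\eta.\tag{16}$$

Since $\lambda_k^i\le\Gamma u_k$, the terms $\ell_k/u_k$ are summable over these indices. It remains to treat $\ell_k^{3/2}$. Define

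$$R=\{k\ge N: z_{k+1}\ge\eta,\ \lambda_{k+1}^i\le\Gamma\},\qquad S=\{k\ge N: z_{k+1}\ge\eta,\ \lambda_{k+1}^i>\Gamma\}.$$

As $\ell_{k+1}\le\ell_k$, it suffices to show that $\ell_k^{3/2}$ is summable over $R\cup S$.

By (16), $\sum_R\ell_{k+1}<\infty$. Since $\sum_k(\ell_k-\ell_{k+1})\le1$, this and (15) give

$$\sum_{k\in R}\big(\ell_k+\|g_{k+1}-g_k\|^2\big)<\infty.\tag{17}$$

Now let $k\in S$, and put $\xi_k=\lambda_{k+1}^i/\lambda_k^i$. Since $z_{k+1}\ge\eta>|g_{k+1}^i-g_k^i|$, the numbers $g_k^i$ and $g_{k+1}^i$ are nonzero and have the same sign. Only the first case of (11) can produce a value above $\Gamma$. Therefore

$$\lambda_{k+1}^i=q_k^i=\gamma+\lambda_k^i\,\frac{z_k-z_{k+1}}{\alpha_kz_k}.$$

Because $\lambda_{k+1}^i>2\gamma$, we obtain $z_k>z_{k+1}\ge\eta$ and

$$z_k-z_{k+1}\ge\tfrac12c_0\eta\,\ell_k\xi_k\qquad(k\in S).\tag{18}$$

Put $\hat z_k=\max\{z_k,\eta\}$. For all $k\ge N$,

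$$\sqrt{\ell_{k+1}}\,\hat z_{k+1}-\sqrt{\ell_k}\,\hat z_k\le\sqrt{\ell_k}\,(\hat z_{k+1}-\hat z_k).$$

For $k\in R$, the right side is at most $\sqrt{\ell_k}\,\|g_{k+1}-g_k\|$, which is summable over $R$ by (17). For $k\in S$, it is at most $-\frac12c_0\eta\,\ell_k^{3/2}\xi_k$ by (18). For all other $k$ it is nonpositive, since then $\hat z_{k+1}=\eta$. Summing over $k$ gives

$$\sum_{k\in S}\ell_k^{3/2}\xi_k<\infty.\tag{19}$$

Fix $M>N$, and split $S\cap[N,M]$ into maximal blocks of consecutive integers. Let $l$ be the first index of a block. Then $\lambda_l^i\le\Gamma$. For $l=N$ this holds by the choice of $\Gamma$, and for $l>N$ it holds because $z_l\ge\eta$ and $l-1\notin S$. Hence all partial sums

$$\sum_{m=l}^k\log\xi_m=\log\frac{\lambda_{k+1}^i}{\lambda_l^i}$$

within the block are positive. The weights $\ell_k^{3/2}$ are nonincreasing, so summation by parts shows that the sum of $\ell_k^{3/2}\log\xi_k$ over the block is nonnegative. Since $1\le\xi-\log\xi$ for $\xi>0$,

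$$\sum_{k\in S,\ k\le M}\ell_k^{3/2}\le\sum_{k\in S,\ k\le M}\ell_k^{3/2}(\xi_k-\log\xi_k)\le\sum_{k\in S}\ell_k^{3/2}\xi_k .$$

Let $M\to\infty$ and use (17) and (19). $\square$

**Theorem 7.** *Let $\{x_k\}$ be an infinite run of Algorithm 3, and let Assumption A hold. Then*

$$\sum_{k:\ \|g(x_k)\|\ge\eta}\Big(\ell_k^{3/2}+\frac{\ell_k}{u_k}\Big)<\infty\qquad\text{for every }\eta>0.\tag{20}$$

*Consequently:*

*(i) If $\inf_k\ell_k>0$, then $\|g(x_k)\|\to0$ and every accumulation point solves (1). This includes the case $u_k=\infty$.*

*(ii) If (7) holds, then $\liminf_k\|g(x_k)\|=0$.*

*(iii) If (7) holds and $\{x_k\}$ is bounded, then $F(x_k)\to\min f$, $\|g(x_k)\|\to0$, and the distance from $x_k$ to the solution set tends to zero. The sequence is bounded whenever the solution set is nonempty and bounded.*

*Proof.* By (6), $g_k-g(x_k)\to0$. For large $k$, the inequality $\|g(x_k)\|\ge\eta$ therefore implies $|g_k^i|\ge\eta/(2\sqrt n)$ for some $i$. Lemma 6 now gives (20).

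If $\inf_k\ell_k>0$, each sum in (20) has finitely many terms. Together with Proposition 1, this proves (i). Statement (ii) is immediate from (20).

For (iii), statement (ii) and boundedness give a subsequence converging to a minimizer of $F$. The sequence $J_k$ converges, and $|F(x_k)-J_k|\le D_k+\varepsilon_k\to0$. So $F(x_k)$ converges, and its limit is $\min f$. All accumulation points are then minimizers, which yields the other two limits. Finally, a finite convex function with a nonempty bounded set of minimizers has bounded level sets, and $F(x_k)\le J_0$ for all $k$. $\square$

*Remarks.* (i) Theorem 8 of [6] also asserts that an accumulation point exists. This requires a further hypothesis such as the one in (iii), as the function $f(x)=e^x$ shows.

(ii) The value $\rho=1$ is allowed in [6] but is not covered by Theorem 7. For this value, the argument by contradiction in [6] establishes $\liminf_k\|g(x_k)\|=0$. That conclusion also holds here whenever $\sum_k\ell_k/((k+2)u_k)=\infty$. Indeed, (12) gives $\sum_kP_k/(k+2)<\infty$, and Lemma 4 gives $P_k\ge c_0\ell_k\|g_k\|^2/\max\{u_k,\delta,\bar b\}$ for large $k$.

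## 4. Necessity of the Condition

In this section $\sum_k\omega_k<\infty$, so $\ell_k\to0$, and all proximal points are exact. We construct a run in $\mathbb R^5$ along which $g_k^1$ stays away from zero.

The coordinates have separate roles. Coordinates 2 and 3 take turns making long moves, which force the line search to return very small stepsizes. Coordinates 4 and 5 make $g_k^1$ decrease slowly, which keeps $\lambda_k^1$ large, and they restore $g_k^1$ once per cycle.

**Normalization.** Let $\mu>0$. The run for $\mu f$ has the same iterates as the run for $f$ in which $\lambda$ is multiplied by $\mu$ and $\gamma,\delta,\bar b,\ell_k,u_k,\lambda_0^i$ are divided by $\mu$. Taking $\mu$ small, we may assume

$$\lambda\le\tfrac12,\qquad \bar b\notin[\gamma+\tfrac12,\gamma+2],\qquad \frac\beta\delta\le\frac{1-\sigma}2,\qquad \frac\beta\gamma\le\frac{1-\sigma}2\ \text{ if }\gamma>0.\tag{21}$$

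We still have $u_k\ge1$, and the $\lambda_0^i$ are still equal to each other. The bound $\ell_k\le1$ will not be used.

Below, $C$ and the constants in $O(\cdot)$ depend only on the normalized $\beta,\gamma,\delta,\sigma,\rho,\lambda_0^1$. We write $X\asymp Y$ if $Y/C\le X\le CY$. Fix $c>0$ sufficiently small in terms of these constants, and put

$$Q(x)=x^1+\tfrac12\big[(x^1)^2+(x^2)^2+(x^3)^2+(w^4)^2+(w^5)^2\big],\qquad w^i=x^i+cx^1\ \ (i=4,5).\tag{22}$$

Then $\nabla Q(x)=\big(1+x^1+c(w^4+w^5),\,x^2,\,x^3,\,w^4,\,w^5\big)$, and $H=\nabla^2Q$ satisfies $\|H-I\|=O(c)$.

**The stepsizes.** Fix $a_0\in\{\beta,\beta/2,\dots\}$ with $a_0\le c^{12}$. Take an even $k_0\ge2$ so large that $\ell_{k_0}\le ca_0^2$. If $\sup_ku_k>4(\gamma+1)$, also require $u_{k_0}>4(\gamma+1)$. For $j\ge0$ define

$$m_j=\lceil c^3a_j^{-1/2}\rceil,\qquad k_{j+1}=k_j+2m_j,\qquad a_{j+1}=\begin{cases}a_j/2&\text{if }\ell_{k_{j+1}}\le ca_j/2,\\ a_j&\text{otherwise.}\end{cases}$$

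The set $I_j=\{k_j,\dots,k_{j+1}-1\}$ is the $j$th *cycle*. Put $h_j=a_j/c^2$ and $A_j=8m_jh_j$. For $k\in I_j$ put

$$\alpha_k=a_j,\qquad \Lambda_k=\min\big\{c^2m_j,\ u_{k_j}/2,\ 2^{k-k_j},\ 2^{k_{j+1}-1-k}\big\}.\tag{23}$$

Then $\alpha_{k+1}\asymp\alpha_k$, $\Lambda_{k+1}\asymp\Lambda_k$, and $A_{j+1}\asymp A_j$. From $a_j\le c^{12}$ we get

$$c^2m_j\ge1/c,\qquad A_j\le16c\,a_j^{1/2},\qquad h_j\le a_j^{3/4},\qquad \tfrac12\le\Lambda_k\le2c^5a_j^{-1/2}.\tag{24}$$

**Lemma 8.** *We have $\ell_k\le c\alpha_k$ for $k\ge k_0$, and $\alpha_k\to0$. If $k_0$ is large enough, then $\sum_{k\ge k_0}\alpha_k/\Lambda_k\le c$.*

*Proof.* The first two statements follow from the halving rule and $\ell_k\downarrow0$. Let $T_j=\sum_{k\in I_j}\alpha_k/\Lambda_k$. Since $\Lambda_k\ge\frac12$, we have $T_j\le4m_ja_j\le a_j^{1/2}$. So cycle $0$ and the cycles followed by a halving contribute at most $5a_0^{1/2}\le c/2$ in total.

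For any other $j$, we have $a_j<2\ell_k/c$ for all $k\le k_{j+1}$. By (23) and $a_j\le c^{-3}m_ja_j^{3/2}$,

$$T_j\le(2c^{-2}+4)a_j+\frac{4m_ja_j}{u_{k_j}}\le 6c^{-5}m_j\Big(a_j^{3/2}+\frac{a_j}{u_{k_j}}\Big).$$

The preceding cycle has $2m_{j-1}\ge m_j$ elements, and $u_k\le u_{k_j}$ on it. Hence $T_j\le6c^{-5}(2/c)^{3/2}\sum_{k\in I_{j-1}}\omega_k$. These bounds add up to at most $c/2$ when $k_0$ is large. $\square$

We fix such a $k_0$.

**The first $k_0$ iterations.** Put $\theta_0=\beta/\lambda_0^1$. For $k\ge1$, put $\theta_k=\beta/\gamma$ if $\ell_k<\gamma<u_k$, and $\theta_k=\beta/\delta$ otherwise. Let $\theta=\theta_{k_0-1}$, so that $1/C\le\theta\le(1-\sigma)/2$. Define

$$x_{k_0}=(0,a_0,a_0,A_0,-A_0),\qquad g_*=(I-\theta H)^{-1}\nabla Q(x_{k_0}),\qquad x_*=x_{k_0}+\theta g_* .$$

Then $\nabla Q(x_*)=g_*$ and

$$g_*=(1-\theta)^{-1}(1,0,0,0,0)+O(c).\tag{25}$$

Moreover $g_*^2=g_*^3=a_0/(1-\theta)$, and $(1-\theta)g_*^i=\theta cg_*^1\pm A_0\asymp c$ for $i=4,5$. For $k<k_0$ put

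$$x_k=x_{k+1}+\theta_kg_*,\qquad g_k=g_*,\qquad \alpha_k=\beta,\qquad F_k=Q(x_*)+g_*^T(x_k-x_*).$$

For $k\ge k_0$ we shall always put $F_k=Q(x_k)$.

While the gradient is constant, all quotients equal $\gamma$, so these data obey Steps 2, 4, and 6. They also obey (9): the decrease $F_k-F_{k+1}$ equals $P_k$ for $k<k_0-1$, and it is at least $(1-\theta)P_k$ for $k=k_0-1$. By (12), $D_{k+1}\le\rho(D_k+C)$ for $k<k_0$. Hence $J_{k_0}\le C$.

**The remaining iterations.** For even $k\ge k_0$, call coordinate 2 *active* and coordinates 3, 4, 5 *passive*. For odd $k$, exchange these roles. The active one of coordinates 2 and 3 is the *leading* coordinate.

**Lemma 9.** *The sequences $x_k,g_k$ can be continued so that Steps 2 and 4–6 hold with the stepsizes (23), and so that for every $k\in I_j$:*

*(a) $\|x_k\|\le C$, $g_k^1=1+O(c)$, and $e_k:=g_k-\nabla Q(x_k)$ satisfies $\|e_k\|\le Ca_j$;*

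*(b) $\lambda_k^1\asymp\Lambda_k$, $\lambda_k^1\le c^2m_j$, and $\lambda_k^i\asymp1$ for passive $i$;*

*(c) $(-1)^jw_k^4$ and $(-1)^{j+1}w_k^5$ lie in $[A_j/2,2A_j]$;*

*(d) $|s_k^i|\ge h_j/2$ for active $i$, and $D_k+(1-\sigma)P_k=(\kappa_k+O(c))\|s_k\|^2$ with $\kappa_k\in\{0.6,0.8\}$.*

*Moreover, (9) holds at every iteration, in the form*

$$J_k-F_{k+1}=\sigma P_k+\big(\kappa_k-\tfrac12+O(c)\big)\|s_k\|^2\asymp\|s_k\|^2.\tag{26}$$

*Proof.* First observe that (a) and (d) imply (26). They give $\|e_k\|\le Cc^2\|s_k\|$, and hence $F_{k+1}-F_k=-P_k+(\frac12+O(c))\|s_k\|^2$.

Suppose that $x_k$ has been constructed, with $k\in I_j$. We define $g_k$ and $s_k$ by five rules. The moves in coordinate 1 and in the passive coordinates are always those produced by Steps 6, 2, and 4.

*Rule 1.* For passive $i$, put $g_k^i=\partial_iQ(x_k)$.

*Rule 2.* If $k\ne k_j$, put $g_k^1=g_{k-1}^1+(\Lambda_k-\gamma)s_{k-1}^1$. Since $\ell_k<\Lambda_k<u_k$, this gives $\lambda_k^1=\Lambda_k$. If $k=k_j$, put $g_k^1=\partial_1Q(x_k)$, unless this gives $q_{k-1}^1\in(0,1)$. In that case add $s_{k-1}^1$ to $g_k^1$, which raises the quotient by one.

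Let $\hat\lambda_k$ be the value that (11) would assign to $\lambda_k^1$ if $b_{k-1}$ were $\gamma+1$. Unlike $b_{k-1}$, this value is already determined.

*Rule 3.* Let $k$ be odd. If $k+1\in I_j$, prescribe the move $h_j$ for the coordinate $i\in\{4,5\}$ with $w_k^i<0$, and the move $-h_j+\Delta_k$ for the other one, where

$$c\Delta_k=e_k^1+(\Lambda_{k+1}-\gamma-1-2c^2)s_k^1 .$$

By Rule 2, this choice gives $e_{k+1}^1=0$. If $k+1=k_{j+1}$, prescribe the two moves so that $(w_{k+1}^4,w_{k+1}^5)=(-1)^{j+1}(A_{j+1},-A_{j+1})$.

*Rule 4.* Let $i$ be the leading coordinate, and let $i'$ be the other element of $\{2,3\}$. Put

$$v_k=|x_k^i|,\qquad B_k=D_k+(1-\sigma)\alpha_k\Big(\frac{(g_k^1)^2}{\hat\lambda_k}+\frac{(g_k^{i'})^2}{\lambda_k^{i'}}\Big).$$

Consider the equation

$$\kappa r^2=(1-\sigma)v_kr+B_k.\tag{27}$$

Its positive roots $r'>r''$ for $\kappa=0.6$ and $\kappa=0.8$ satisfy $0.6\,r'^2\ge0.8\,r''^2$, so $r'-r''\ge0.13\,r'$. Hence one of them, which we call $r_k$, satisfies $|v_k-r_k|\ge r_k/20$. Let $\kappa_k$ be the corresponding value of $\kappa$, and prescribe $s_k^i=-r_k\operatorname{sign}x_k^i$.

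*Rule 5.* For each active $i$, put

$$q_{k-1}^i=-\alpha_k\frac{g_{k-1}^i-\gamma s_{k-1}^i}{s_k^i+\alpha_ks_{k-1}^i},\qquad g_k^i=g_{k-1}^i+(q_{k-1}^i-\gamma)s_{k-1}^i.\tag{28}$$

Then $q_{k-1}^i$ is the quotient of Step 6, and $s_k^i=-\alpha_kg_k^i/q_{k-1}^i$. So the algorithm makes the prescribed move, provided that $\ell_k<q_{k-1}^i<u_k$.

We now verify this proviso and (a)–(d) by induction on $k$. The constants do not accumulate. The bound on $\|x_k\|$ comes from $J_{k_0}$, and the bounds in (b) come from fixed intervals. All other constants are derived from these, from (c), and from $\frac12\le g_l^1\le2$.

*The position.* By (26) at the earlier indices, $Q(x_k)\le J_k\le J_{k_0}$. Thus $\|x_k\|\le C$ and $0\le D_k\le C$. For $k_0\le l<k$ we have $t_l:=-s_l^1\asymp\alpha_l/\Lambda_l$, so Lemma 8 gives $x_k^1=O(c)$.

Passive moves have size at most $Ca_j$. Hence, before the last step of the cycle, each pair of steps changes $w^4$ and $w^5$ by at most $2h_j$. Since $2m_jh_j=A_j/4$, statement (c) follows. In particular, $\partial_1Q(x_k)=1+O(c)$.

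*The passive coordinates.* If $k>k_0$, a passive coordinate $i$ was active at index $k-1$. Therefore

$$q_{k-1}^i=\gamma+\frac{(Hs_{k-1})^i-e_{k-1}^i}{s_{k-1}^i}=\gamma+1+O(a_j/h_j)\in[\gamma+\tfrac12,\gamma+2].$$

If $k=k_0$, then $q_{k-1}^i=\gamma+(Hg_*)^i/g_*^i\in[1,C]$ for $i=1,3,4,5$. In both cases $\lambda_k^i$ is this quotient or $\delta$, so $\lambda_k^i\asymp1$.

*The first coordinate.* For even $k$, Rules 2 and 3 give $|e_k^1|\le Ca_j$, with $e_{k_0}^1=0$. For odd $k$,

$$e_k^1=e_{k-1}^1+(\Lambda_k-\gamma)s_{k-1}^1-(Hs_{k-1})^1=O(a_j),$$

because coordinates 4 and 5 were passive at index $k-1$. Thus $g_k^1=1+O(c)$. In Rule 3 we obtain $|\Delta_k|\le Ca_j/c\le h_j/2$.

Next we show that $\hat\lambda_k\asymp1$ when $k=k_j$ with $j\ge1$. The lower bound holds because $q_{k-1}^1\notin(0,1)$. The upper bound is clear if $\sup_lu_l\le4(\gamma+1)$. Otherwise we use that $w^4+w^5=0$ at both $x_{k_{j-1}}$ and $x_{k_j}$. By Rule 2,

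$$g_k^1-g_{k-1}^1=\sum_{l=k_{j-1}}^{k-2}(\Lambda_{l+1}-\gamma-1)\,t_l+O(a_j).$$

For all but at most $C$ of these indices, $\Lambda_{l+1}\ge2(\gamma+1)$, and then the term is at least $a_j/C$. The other terms are $O(a_j)$. Since $m_{j-1}\ge c^{-3}$, it follows that $g_k^1-g_{k-1}^1>\gamma t_{k-1}$. Hence $q_{k-1}^1<0$, and $\hat\lambda_k\in\{\gamma+1,\delta\}$. In all cases, therefore, $\hat\lambda_k\asymp\Lambda_k$.

*The leading move.* By (27) and (24),

$$r_k\asymp v_k+\sqrt{B_k},\qquad r_k^2\ge B_k\ge\frac{a_j}{C\Lambda_k}\ge a_j^{3/2}\ge h_j^2.\tag{29}$$

After a leading move at index $l$, that coordinate has modulus $|v_l-r_l|\asymp r_l$. The next, passive, move multiplies it by a factor in $[\frac12,1]$. By (12) and (26), $D_{l+1}\asymp\rho r_l^2$; here we use $\|s_l\|\asymp r_l$, which is proved in the last part of the induction step. With $\zeta_k=\sqrt{\rho+\alpha_k}$, we obtain

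$$v_k\asymp r_{k-2},\qquad r_k\asymp r_{k-2}+\zeta_kr_{k-1}+\sqrt{\alpha_k/\Lambda_k}\qquad(k\ge k_0+2).\tag{30}$$

Let $k\ge k_0+4$. The lower bound in (30) at index $k-2$ gives $\zeta_kr_{k-3}+\sqrt{\alpha_k/\Lambda_k}\le Cr_{k-2}$. The upper bound at index $k-1$ then gives $\zeta_kr_{k-1}\le Cr_{k-2}$. Hence $r_k\asymp r_{k-2}\asymp v_k$. For the first four indices we have $a_0/C\le v_k\le Cr_k\le C$.

*The active quotients.* For active $i$, both $s_{k-1}^i$ and $s_k^i$ have the sign opposite to that of $g_{k-1}^i$. Also $|s_{k-1}^i|\le C\min\{a_j,|g_{k-1}^i|\}$ and $|s_k^i|\ge h_j/2$. So (28) gives

$$q_{k-1}^i\asymp a_j\,|g_{k-1}^i|/|s_k^i| .$$

There are three cases.

- For the leading coordinate and $k\ge k_0+4$, we get $q_{k-1}^i\asymp a_j$.
- For the leading coordinate and $k<k_0+4$, we get $a_0^2/C\le q_{k-1}^i\le Ca_0$.
- For $i=4,5$, we have $|g_{k-1}^i|\asymp A_j$ and $h_j/2\le|s_k^i|\le CA_j$, so $a_j/C\le q_{k-1}^i\le Cc^2A_j$.

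Since $\ell_k\le ca_j$ and $\ell_k\le ca_0^2$, in each case $\ell_k<q_{k-1}^i<1\le u_k$. This proves the proviso.

Furthermore, $g_{k-1}^i=\partial_iQ(x_{k-1})$ for active $i$. Thus

$$e_k^i=(q_{k-1}^i-\gamma)s_{k-1}^i-(Hs_{k-1})^i=O(a_j),$$

which completes (a). For $k>k_0$ it follows that

$$b_{k-1}=\gamma+\frac{s_{k-1}^T(Hs_{k-1}+e_k-e_{k-1})}{\|s_{k-1}\|^2}=\gamma+1+O(c).$$

By (21), $\lambda_k^1=(1+O(c))\hat\lambda_k$. For $k=k_0$ the two values are equal, because the quotient is positive. Together with (23) and (24), this completes (b).

*Statement (d).* For $i=4,5$, the quantity $|g_k^is_k^i|+(s_k^i)^2$ is at most $CA_jh_j$, except at the last step of the cycle. At that step it is at most $CA_j^2$, and $\Lambda_k\le1$. By (24) and (29), in both cases it is at most $Cc^2a_j/\Lambda_k\le Cc^2r_k^2$.

Also $(s_k^1)^2+(s_k^{i'})^2\le Ca_jB_k$, and the leading coordinate contributes $v_kr_k+O(a_jr_k)$ to $P_k$. Therefore

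$$\|s_k\|^2=(1+O(c))r_k^2,\qquad D_k+(1-\sigma)P_k=(1-\sigma)v_kr_k+B_k+O(c)r_k^2 .$$

Now (27) gives (d). $\square$

It remains to find a convex function that produces these data and rejects all larger trial steps.

**Theorem 10.** *Fix any parameters of Algorithm 3 with $\sum_k(\ell_k^{3/2}+\ell_k/u_k)<\infty$. There are a convex function $f:\mathbb R^5\to\mathbb R$ with a unique minimizer and a point $x_0$ such that the run with exact proximal points is infinite and converges to a nonoptimal point.*

*Proof.* We use the normalization (21) and the sequences of Lemma 9.

*Separation.* We claim that $\|x_k-x_l\|\ge h_j/2$ whenever $k\in I_j$ and $l>k$.

- If $l=k+1$, this follows from (d).
- If $l\ge k+2$ and $l\in I_j$, consider the coordinate $i\in\{4,5\}$ with $w^i<0$. It increases at every intermediate step, and by $h_j$ at each odd step.
- If $l\in I_{j+1}$, then $|w_k^4-w_l^4|\ge A_j/2\ge4h_j$ by (c).
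- If $l$ lies in a later cycle, we use that the first coordinate always decreases. By (a) and (b), it decreases during $I_{j+1}$ by at least $2m_{j+1}a_{j+1}/(2c^2m_{j+1})=h_{j+1}\ge h_j/2$.

*Interpolation.* Fix a smooth function $\chi$, supported in the open unit ball and equal to one near the origin. Put

$$\psi(x)=\sum_{j\ge0}\sum_{k\in I_j}e_k^T(x-x_k)\,\chi\Big(\frac{4(x-x_k)}{h_j}\Big).$$

By the separation, the terms have disjoint supports. For $k\in I_j$, the $k$th term has gradient of norm at most $Ca_j$ and Hessian of norm at most $Ca_j/h_j=Cc^2$. Since $a_j\to0$, the series and the series of gradients converge uniformly. Hence $\|\nabla\psi\|\le Ca_0$, and $\nabla\psi$ is Lipschitz with constant $Cc^2$.

Let $\Phi=Q+\psi$. Then

$$\Phi(x+s)=\Phi(x)+\nabla\Phi(x)^Ts+\big(\tfrac12+O(c)\big)\|s\|^2\qquad\text{for all }x,s.\tag{31}$$

For $k\ge k_0$ we have $\Phi(x_k)=F_k$ and $\nabla\Phi(x_k)=g_k$. Also $\Phi=Q$ near $x_*$, because $x_*^1\ge\theta/2$ while $x_k^1\le0$ for $k\ge k_0$.

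*The objective.* Let $K=\{y:y^Tg_*\le\|g_*\|^2\}$, with indicator function $\iota_K$ and normal cone $N_K$. Using convex conjugates, define

$$F=(\Phi^*+\iota_K)^*,\qquad f=\Big(\Phi^*+\iota_K-\frac\lambda2\|\cdot\|^2\Big)^* .$$

By (31), $\Phi^*$ is finite, differentiable, and strongly convex with modulus at least $2/3>\lambda$. So $f$ is the conjugate of a closed strongly convex function, and is therefore finite and convex. Since $f^*+\frac\lambda2\|\cdot\|^2=F^*$, its Moreau-Yosida regularization is $F$.

We have $\nabla F(x)=y$ exactly when $y\in K$ and $x\in\nabla\Phi^*(y)+N_K(y)$. This has three consequences.

1. The function $F$, and hence $f$, has the unique minimizer $\nabla\Phi^*(0)$.
2. The gradient of $F$ equals $g_*$ on the ray $\{x_*+tg_*:t\ge0\}$.
3. If $\nabla\Phi(x)\in K$, then $F(x)=\Phi(x)$ and $\nabla F(x)=\nabla\Phi(x)$.

By facts 2 and 3, $F$ has the prescribed values and gradients at $x_0,\dots,x_{k_0-1}$.

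Now let $k\ge k_0$ and $x\in\{x_k,x_k+2s_k\}$. Then $\|\nabla\Phi(x)\|\le C$ and $\partial_1\Phi(x)=1+O(c)$. By (25),

$$\nabla\Phi(x)^Tg_*=(1-\theta)^{-1}+O(c)<(1-\theta)^{-2}+O(c)=\|g_*\|^2 .$$

So fact 3 applies at both points.

*The line search.* For $k<k_0$, the first trial $\beta$ is accepted. For $k\ge k_0$, the trial $\alpha_k$ satisfies (9) by (26). Consider the convex function

$$\varphi(t)=F(x_k+ts_k)-J_k+\sigma tP_k .$$

We have $\varphi(0)=-D_k\le0$. By (31) and (d),

$$\varphi(2)=(2+O(c))\|s_k\|^2-D_k-2(1-\sigma)P_k\ge(2-2\kappa_k+O(c))\|s_k\|^2>0 .$$

Thus $\varphi(t)>0$ for all $t\ge2$, and every trial larger than $\alpha_k$ is rejected. The constructed sequence is therefore the run of Algorithm 3 for $f$ from $x_0$.

*The limit.* The sequence $x_k^1$ is decreasing and bounded, and $w_k^4,w_k^5\to0$ by (c). By (12) and (26), $\sum_k\|s_k\|^2<\infty$. Hence $v_k\le Cr_k\to0$, and so $x_k^2,x_k^3\to0$. Thus $x_k$ converges to a point $\bar x$. Since $\partial_1F(\bar x)=\lim_kg_k^1\ge\frac12$, this point is not optimal. $\square$

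Theorems 7 and 10 together give the characterization.

**Corollary 11.** *Fix the parameters of Algorithm 3. The following statements are equivalent.*

*(i) $\sum_k(\ell_k^{3/2}+\ell_k/u_k)=\infty$.*

*(ii) For every $n$ and every convex $f:\mathbb R^n\to\mathbb R$ with a nonempty bounded solution set, the distance from $x_k$ to that set tends to zero along every infinite run.*

For $\ell_k=(k+1)^{-p}$ and $u_k=(k+1)^r$ with $p,r\ge0$, these statements hold exactly when $p\le2/3$ or $p+r\le1$. The classical angle argument gives only the second range.

## 5. Conclusions

For averaging weights $\rho<1$, the multivariate spectral gradient algorithm needs no upper bound on its coordinatewise quotients. A fixed lower bound is enough to drive the gradient of the regularization to zero for every convex objective that is bounded below. Among monotone safeguards, (7) is exactly the condition for convergence on all convex problems with nonempty bounded solution sets. These results are asymptotic and give no rate of convergence. The corresponding characterization for $\rho=1$ is not settled here.
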